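\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{How many Gaussian processes does it take\\ to adapt to an unknown projection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process prior mixed over all linear projections recovers an $\alpha$-smooth function of $r$ unknown linear combinations of $d$ variables at nearly the $r$-dimensional rate $n^{-\alpha/(2\alpha+r)}$. We determine how much mixing this requires. We treat $L_2$ loss in Gaussian regression and in logistic or probit classification, with $r<d$ fixed and a design density bounded above and below on the unit ball. For $N\le N_n^*=n^{r(d-r)/(2\alpha+r)}$, the best uniform posterior convergence rate of a mixture of $N$ Gaussian processes, with arbitrary means and covariances, is $(nN^{1/r})^{-\alpha/(2\alpha+d)}$ up to logarithmic factors. For mixtures of $N$ log-concave priors we prove the lower bound $(nN^{1/(2r)})^{-\alpha/(2\alpha+(d+r)/2)}$, and attain it up to logarithmic factors when $\alpha\le(d+r)/2$. The two curves reach the $r$-dimensional rate at the same point. So for every $\alpha>0$, and up to logarithmic factors, $N_n^*$ components are necessary and sufficient in either class. Variable selection, in contrast, needs only a bounded number.
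\end{abstract}

\section{Introduction}

Gaussian process (GP) priors owe much of their popularity to tractability: the posterior is Gaussian in regression and log-concave in classification \citep{rw06}. Structure that a single GP cannot learn is usually delegated to a hyperparameter, which turns the prior into a mixture of GPs. Examples are a random length scale \citep{vv09}, a random subspace \citep{tzg10}, and an average over finitely many projections drawn in advance \citep{gd16}.

The benefits of mixing are well documented. \citet{tokdar11} showed that a rescaled GP with a random linear projection adapts to the dimension of the true function. If this function is $\alpha$-smooth, $\alpha>1$, and depends on $x\in\R^d$ through a projection of rank $r$, then the posterior converges at the rate $n^{-\alpha/(2\alpha+r)}$ up to a logarithmic factor. He obtained a parallel result for variable selection. \citet{obl24} and \citet{jt21} let $d$ grow and studied recovery of the subspace and of the variables, respectively. The power of $n$ is minimax \citep{stone82} and cannot be improved.

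Here we ask whether the prior can be improved. For a given length scale, Tokdar's selection prior has finitely many Gaussian components, whereas his projection prior has a continuum. Could a short list of well chosen covariances replace this continuum? What is the best rate with a list of length $N$? Would the list be shorter if its members could be any log-concave priors, such as Laplace series, which still give log-concave posteriors?

To illustrate the answers, take $d=10$, $r=2$, $\alpha=2$, and ignore logarithms. The target rate is $n^{-1/3}$. In random design regression or classification, with a design density bounded above and below, the best uniform rate of a single GP is $n^{-1/7}$. The best mixture of $n$ GPs achieves $n^{-3/14}$, and the best mixture of $n$ log-concave priors achieves $n^{-1/4}$. In both classes it takes $n^{8/3}$ components to reach the target. In general the number is $n^{r(d-r)/(2\alpha+r)}$.

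The closest earlier results concern a single centered GP in the white noise model and rely on conjugacy. \citet{aw24} showed that such priors are limited to linear minimax rates on Besov bodies. \citet{grs22} proved the lower bound $n^{-(d+2)/(4d+4)}$ on Lipschitz generalized additive functions, a class that includes single-index functions. They improved it to $n^{-1/(d+2)}$ for wavelet series and asked whether every GP suffers from the curse of dimensionality. In our sampling models, the case $N=r=\alpha=1$ of Theorem \ref{lower} gives $n^{-1/(d+2)}$ for every GP. Particular Laplace priors are known to outperform Gaussian ones on some classes \citep{adh21} and to be suboptimal for sparse vectors \citep{csv15}.

Our contribution is the dependence on $N$, which these works do not address. It cannot be found by merging the components into one. Merging multiplies the effective dimension by $N$, and that argument yields only the $r$-th root of the required number of components. We use instead an inequality from integral geometry, which bounds the proportion of projections that one linear space of functions can serve.

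Section \ref{main} states the results. Section \ref{proofs} develops the geometric and prior concentration estimates and gives the proofs. Section \ref{disc} compares projection with selection and lists what remains open.

\section{Main results}
\label{main}

\subsection{Models, function class and priors}

Fix integers $1\le r<d$ and a real $\alpha>0$. Let $\U_d$ be the unit ball of $\R^d$, and let $H$ be the $L_2$ space of the uniform probability measure on $\U_d$, with norm $\|\cdot\|$ and closed balls $B(f,\rho)$. The true function belongs to
\[
\cF=\{x\mapsto v(\theta x):\ \theta\in\R^{r\times d},\ \theta\theta'=I_r,\ \|v\|_{C^\alpha(\R^r)}\le1\}.
\]
The H\"older norm controls $v$, its derivatives of order less than $\alpha$, and the H\"older constants of the highest of these. In particular $\|f_0\|_\infty\le1$ on $\cF$.

We observe $n$ independent pairs $(X_i,Y_i)$. The law $G$ of $X_i$ has a density on $\U_d$ that is bounded away from zero and infinity, so $\|\cdot\|$ is equivalent to the $L_2(G)$ norm. The response follows one of two models.

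\paragraph{\it Regression.} Given $X_i$, the response is normal with mean $f(X_i)$ and variance $\sigma^2$. Either the true value $\sigma_0$ is known, or $\sigma$ has a fixed prior, independent of $f$. That prior lives on a compact subinterval of $(0,\infty)$ containing $\sigma_0$ and has a density bounded away from zero there.

\paragraph{\it Classification.} Given $X_i$, the response is Bernoulli with mean $\Phi(f(X_i))$, where $\Phi$ is the logistic or the standard normal distribution function.

\medskip
A prior on $f$ is a Borel probability measure $\Pi$ on $H$. We evaluate $f(X_i)$ through a jointly measurable choice of representatives; the choice is immaterial because $G$ has a density. The posterior is written $\Pi(\cdot\mid D_n)$. A prior is \emph{log-concave} if
\[
\Pi(\lambda A+(1-\lambda)A')\ge\Pi(A)^\lambda\Pi(A')^{1-\lambda}
\]
for all compact $A,A'$ and $0<\lambda<1$. Gaussian measures are log-concave, and the property is preserved by continuous linear maps and by conditioning on closed convex sets \citep{borell74}.

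An \emph{$N$-mixture} is a prior $\sum_{j=1}^Nw_j\Pi_j$ with nonnegative weights summing to one. We call it Gaussian or log-concave if all the $\Pi_j$ are. The weights and components may depend on $n$, $r$, $\alpha$ and $G$, but not on the data. Define
\[
N_n^*=n^{r(d-r)/(2\alpha+r)},\qquad
\eps_s(n,N)=\big(nN^{s/r}\big)^{-\alpha/\{2\alpha+r+s(d-r)\}} .
\]
We use $s=1$ for Gaussian mixtures and $s=1/2$ for log-concave mixtures. For both values, $\eps_s(n,N_n^*)=n^{-\alpha/(2\alpha+r)}$. More than $N_n^*$ components cannot improve the order of the uniform rate, by the minimax bound.

\subsection{The trade-off between components and rate}

\begin{theorem}
\label{lower}
In either model, for every $\gamma>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $N\le N_n^*$. Let $\Pi$ be a Gaussian $N$-mixture and $\eps=\eps_1(n,N)$, or a log-concave $N$-mixture and $\eps=\eps_{1/2}(n,N)$. Then some $f_0\in\cF$ satisfies
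\[
\E_{f_0}\Pi(\|f-f_0\|\le c\eps\mid D_n)\le\gamma
\qquad\text{and}\qquad
\Pi(\|f-f_0\|\le c\eps)\le e^{-n\eps^2}.
\]
\end{theorem}

\begin{theorem}
\label{upper}
In either model, and for any sequence $1\le N_n\le N_n^*$, there are Gaussian $N_n$-mixtures $\Pi^{(n)}$ such that, with $s=1$ and $k=2$,
\begin{equation}
\label{uniform}
\sup_{f_0\in\cF}\E_{f_0}\Pi^{(n)}\big(\|f-f_0\|>\eps_s(n,N_n)(\log n)^k\mid D_n\big)\to0 .
\end{equation}
If $\alpha\le(d+r)/2$, there are log-concave $N_n$-mixtures satisfying (\ref{uniform}) with $s=1/2$ and some $k=k(d,r,\alpha)$.
\end{theorem}

Gaussian mixtures are log-concave mixtures, so the following consequence needs no restriction on $\alpha$.

\begin{corollary}
Let $\beta\ge0$. In either model, some sequence of Gaussian mixtures with at most $n^\beta$ components has posterior convergence rate $n^{-\alpha/(2\alpha+r)}$ times a power of $\log n$, uniformly over $\cF$, if and only if
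\[
\beta\ge\frac{r(d-r)}{2\alpha+r}.
\]
The same statement holds for log-concave mixtures.
\end{corollary}

\subsection{A fixed true function}

The function $f_0$ in Theorem \ref{lower} may change with $n$, whereas \citet{tokdar11} states rates at a fixed $f_0$. Gaussian mixtures do no better under this weaker requirement.

\begin{theorem}
\label{fixed}
Let $\Pi^{(n)}$ be Gaussian $N_n$-mixtures with $N_n\le N_n^*$, and let $\delta_n\to0$. In either model there is a single $f_0\in\cF$ such that
\[
\liminf_{n\to\infty}\E_{f_0}\Pi^{(n)}\big(\|f-f_0\|\le\delta_n\eps_1(n,N_n)\mid D_n\big)=0.
\]
\end{theorem}

\subsection{Other ways of choosing a component}

One could fit $N$ GP regressions with given noise variances and pick one posterior mean by cross-validation or by marginal likelihood. Each such mean is an \emph{affine estimator}: it has the form $\mu+AY$, where $Y=(Y_1,\dots,Y_n)'$, and $\mu\in H$ and the linear map $A:\R^n\to H$ depend only on the design. The Gaussian lower bound survives even if an oracle makes the choice.

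\begin{theorem}
\label{affine}
In the regression model, for every $\gamma>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, $N\le N_n^*$ and any affine estimators $\hat f_1,\dots,\hat f_N$, some $f_0\in\cF$ satisfies
\[
P_{f_0}\Big(\min_{j\le N}\|\hat f_j-f_0\|\le c\,\eps_1(n,N)\Big)\le\gamma .
\]
This also holds for an arbitrary fixed design in $\U_d$.
\end{theorem}

\section{Concentration properties of finite mixtures}
\label{proofs}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $r$, $\alpha$ and the sampling model, including the prior on $\sigma$.

A set receives little posterior mass if its prior mass is much smaller than that of a neighborhood of the truth. This is the route to lower bounds taken by \citet{castillo08}. We measure the neighborhood with a smooth weight,
\[
\Psi_{\Pi,f_0}(t)=\int e^{-t\|f-f_0\|^2/2}\,\Pi(df).
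\]
Both $\Pi(A)$ and $\Psi_{\Pi,f_0}(t)$ are linear in $\Pi$. A bound on their ratio for every component therefore passes to the mixture, whatever the weights.

\begin{lemma}
\label{ratio}
In either model, for every prior $\Pi$, Borel set $A\subset H$, $f_0\in\cF$ and $t>0$,
\[
\E_{f_0}\Pi(A\mid D_n)\le\frac Cn+\frac{Cn}t+\frac{Cn\,\Pi(A)}{\Psi_{\Pi,f_0}(t)}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=f-f_0$. Let $\nu$ be the probability measure proportional to $e^{-t\|\Delta\|^2/2}\Pi(df)$, and put $\Gamma=\int\|\Delta\|^2d\nu<\infty$. Let $\Lambda$ be the log likelihood ratio against the true parameter.

In classification, $\log\Phi$ has a bounded second derivative. Hence
\[
\Lambda(f)\ge\sum_i\zeta_i\Delta(X_i)-C\sum_i\Delta(X_i)^2,
\]
where the scores $\zeta_i$ are bounded and have mean zero given $X_i$. In regression, with $\zeta_i=Y_i-f_0(X_i)$,
\[
\Lambda(f,\sigma)=\Lambda(f_0,\sigma)+\sigma^{-2}\Big\{\sum_i\zeta_i\Delta(X_i)-\tfrac12\sum_i\Delta(X_i)^2\Big\}.
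\]
Here we restrict $\sigma$ to $|\sigma-\sigma_0|\le1/n$, a set of prior mass at least $c/n$. On it $|\Lambda(f_0,\sigma)|\le C$ unless $\sum\zeta_i^2>2n\sigma_0^2$, an event of probability at most $2/n$.

Put $U=\sum_i\zeta_i\int\Delta(X_i)d\nu$ and $V=\sum_i\int\Delta(X_i)^2d\nu$. Then $\E(U^2+V)\le Cn\Gamma$. Let $\bar\Lambda$ be the average of $\Lambda$ under $\nu$ and, in regression, the normalized restriction of the prior on $\sigma$. Off the event above, $|U|\le1+U^2$ gives $\bar\Lambda\ge-C-C(U^2+V)$. By Markov's inequality, $\bar\Lambda\ge-C-t\Gamma/2$ with probability at least $1-C/n-Cn/t$. In that case Jensen's inequality bounds the denominator of the posterior below by
\[
(c/n)\,\Psi_{\Pi,f_0}(t)\exp(\bar\Lambda+t\Gamma/2)\ge(c/n)\,\Psi_{\Pi,f_0}(t).
\]
The numerator has expectation $\Pi(A)$, and the result follows.
\end{proof}

\subsection{How many projections can one linear space serve?}

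Fix a nonzero smooth $\psi$ with compact support in $(0,1)^r$. For large $K$, let $\cI$ be the set of $l\in\Z^r$ with $(l+[0,1]^r)/K\subset\frac12\U_r$, and put $b=|\cI|\asymp K^r$. The functions $\psi_{\theta,l}(x)=\psi(K\theta x-l)$, $l\in\cI$, have disjoint supports. Their squared norms are of order $K^{-r}$, because for uniform $x$ the density of $\theta x$ is bounded above and below on $\frac12\U_r$. Let $e_{\theta,l}=\psi_{\theta,l}/\|\psi_{\theta,l}\|$, and let $P_\theta$ be the orthogonal projection of $H$ onto their span. For $\rho>0$ and $\omega\in\{-1,1\}^{\cI}$ define
\[
f_{\theta,\omega}=\rho\,b^{-1/2}\sum_{l\in\cI}\omega_le_{\theta,l}.
\]
Then $\|f_{\theta,\omega}\|=\rho$ and $\|f_{\theta,\omega}\|_\infty\le C_0\rho$. Moreover $f_{\theta,\omega}(x)=v(\theta x)$ with $\|v\|_{C^\alpha}\le\rho K^\alpha/c_0$. The constants $c_0,C_0$ are fixed from now on.

We draw $\theta$ from the rotation invariant distribution and, independently, $\omega$ from the uniform distribution. For a finite dimensional subspace $S\subset H$ with orthogonal projection $P_S$, say that $S$ \emph{serves} $\theta$ if $\tr(P_\theta P_S)>b/64$.

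\begin{lemma}
\label{geometry}
If $\dim S\le D$, then $P(S\text{ serves }\theta)\le C(D/K^d)^r$.
\end{lemma}

The exponent $r$ comes from the linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{sw08}: for measurable $F\ge0$ on $\R^{d\times r}$,
\begin{equation}
\label{bp}
\E\int_{\R^{r\times r}}F(\theta'Z)\,|\det Z|^{d-r}\,dZ=c_{d,r}\int_{\R^{d\times r}}F(M)\,dM .
\end{equation}
Its use to bound moments of integrals over random planes is classical; see \citet{drury84} and \citet{dpp16}.

\begin{proof}
For $\phi\in H$, let $\hat\phi(\xi)$ be the average of $\phi(x)e^{-i\xi\cdot x}$ over $\U_d$. Take an orthonormal basis $(\phi_k)$ of $S$ and put $p=\sum_k|\hat\phi_k|^2$. Bessel's inequality gives $p\le1$, and Plancherel's identity gives $\int_{\R^d}p\le CD$.

Write $\psi(y)=\int\tilde\psi(z)e^{-iz\cdot y}dz$ with $\tilde\psi$ a Schwartz function. Then
\[
\langle\phi,\psi_{\theta,l}\rangle=\int_{\R^r}\tilde\psi(z)\hat\phi(K\theta'z)e^{il\cdot z}dz .
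\]
Up to a constant, these are Fourier coefficients of the $2\pi\Z^r$-periodization of $\tilde\psi(z)\hat\phi(K\theta'z)$. The periodization of $|\tilde\psi|$ is bounded, so Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_l\langle\phi,\psi_{\theta,l}\rangle^2\le C\int|\tilde\psi(z)|\,|\hat\phi(K\theta'z)|^2dz .
\]
Let $w$ be the bounded probability density proportional to $|\tilde\psi|$. Summing over the basis,
\[
\tr(P_\theta P_S)=\sum_{k,l}\langle\phi_k,e_{\theta,l}\rangle^2\le Cb\int p(K\theta'z)w(z)\,dz .
\]

Put $F(M)=\prod_{i=1}^rp(M_i)$ and $W(Z)=\prod_{i=1}^rw(Z_i)$, the products running over columns. If $S$ serves $\theta$, the last integral is bounded below by a positive constant. Taking its $r$-th power gives $\int F(K\theta'Z)W(Z)dZ\ge\kappa$ for a constant $\kappa>0$. Choose a constant $\tau>0$ such that $\{|\det Z|<\tau\}$ has $W$-probability at most $\kappa/2$. Since $F\le1$ and $W$ is bounded,
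\[
\int F(K\theta'Z)|\det Z|^{d-r}dZ\ge\frac{\kappa\tau^{d-r}}{2\sup W}
\]
whenever $S$ serves $\theta$. By (\ref{bp}), the left side has expectation $c_{d,r}(K^{-d}\int p)^r\le C(D/K^d)^r$. Markov's inequality completes the proof.
\end{proof}

When $S$ does not serve $\theta$, the functions $f_{\theta,\omega}$ remain spread out after their components in $S$ are removed.

\begin{lemma}
\label{signs}
Suppose $S$ does not serve $\theta$, and let $T=P_\theta(I-P_S)$. For every $g\in H$,
\[
P_\omega(\|Tf_{\theta,\omega}-g\|\le\rho/4)\le2e^{-b/128},
\qquad
P_\omega(\dist(g+f_{\theta,\omega},S)\le\rho/4)\le2e^{-b/128}.
\]
\end{lemma}

\begin{proof}
The second bound follows from the first because $\dist(h,S)\ge\|Th\|$. For the first, we may replace $g$ by $P_\theta g$. Let $M$ be the matrix of $P_\theta P_SP_\theta$ in the basis $(e_{\theta,l})$. Its eigenvalues lie in $[0,1]$ and its trace is at most $b/64$. The event has the form $|(I-M)\omega-z|\le\sqrt b/4$ for some $z\in\R^b$.

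With $\xi$ standard normal in $\R^b$,
\[
\E e^{\omega'M\omega/4}=\E e^{\xi'M^{1/2}\omega/\sqrt2}\le\E e^{\xi'M\xi/4}=\det(I-M/2)^{-1/2}\le e^{b/128}.
\]
Hence $P(|M\omega|>\sqrt b/4)\le P(\omega'M\omega>b/16)\le e^{-b/128}$. In the remaining case the event implies $|\omega-z|\le\sqrt b/2$. Then $\omega$ differs from the sign vector of $z$, with zeros counted as positive, in at most $b/4$ places. By Hoeffding's inequality this has probability at most $e^{-b/8}$.
\end{proof}

\subsection{Gaussian and log-concave components}

We now attach a subspace to each component. To obtain a mass ratio of $e^{-cm}$, a Gaussian component needs a subspace of dimension about $m$, and a log-concave one needs dimension about $m^2/b$. This difference accounts for the two values of $s$.

\begin{lemma}
\label{gauss}
Let $\Pi$ be Gaussian, $m\ge1$ and $t=m/\rho^2$. Let $S$ be spanned by the mean of $\Pi$ and the $\lceil m\rceil$ leading eigenvectors of its covariance. If $\dist(f_0,S)\ge\rho/4$, then
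\[
\Pi(B(f_0,\rho/16))\le e^{-m/256}\,\Psi_{\Pi,f_0}(t).
\]
\end{lemma}

\begin{proof}
Let $\lambda_k$ be the eigenvalues of the covariance, and $a_k$ the coordinates of $f_0$ minus the mean, in a complete eigenbasis. Gaussian integration gives, for $\Psi=\Psi_{\Pi,f_0}$,
\[
-2\log\Psi(u)=\sum_k\Big\{\log(1+u\lambda_k)+\frac{ua_k^2}{1+u\lambda_k}\Big\},
\]
whose derivative is
\[
\sum_k\frac{\lambda_k}{1+u\lambda_k}+\sum_k\frac{a_k^2}{(1+u\lambda_k)^2}.
\]
Let $u\le2t$. If the $\lceil m\rceil$ leading eigenvalues are all at least $1/(2t)$, the first sum is at least $m/(4t)=\rho^2/4$. Otherwise $u\lambda_k\le1$ for every other eigenvalue, and the second sum is at least $\dist(f_0,S)^2/4\ge\rho^2/64$. Integrating over $[t,2t]$ gives $\Psi(2t)\le e^{-m/128}\Psi(t)$. Finally, $\Pi(B(f_0,\rho/16))\le e^{m/256}\Psi(2t)$ by the definition of $\Psi$.
\end{proof}

\begin{lemma}
\label{logc}
Let $\Pi$ be log-concave, $m\ge b$ and $t=m/\rho^2$. There is a subspace $S$ of dimension at most $Cm^2/b$ such that, for every $\theta$ not served by $S$,
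\[
P_\omega\Big\{\Pi(B(f_{\theta,\omega},\rho/16))>e^{-m}\,\Psi_{\Pi,f_{\theta,\omega}}(t)\Big\}\le4e^{-b/256}.
\]
\end{lemma}

The proof contracts balls toward the bulk of the measure, in the manner of \citet{borell74}, and then counts how many contracted balls can carry substantial mass.

\begin{proof}
Each ball $B_\omega=B(f_{\theta,\omega},\rho/16)$ lies in $B_*=B(0,2\rho)$, so we may assume $\Pi(B_*)>0$. Let $\nu=\Pi(\cdot\mid B_*)$, which is log-concave. Since $\Psi_{\Pi,f_{\theta,\omega}}(t)\ge e^{-9m/2}\Pi(B_*)$, it suffices to bound the probability that $\nu(B_\omega)>e^{-6m}$.

Put $\lambda=b/(1536m)$. Let $\mu$ be the mean of $\nu$. The covariance of $\nu$ has trace at most $4\rho^2$. Let $S$ be spanned by its eigenvectors with eigenvalue above $\lambda^2\rho^2/(128b)$. This space does not depend on $\theta$, and $\dim S\le512b/\lambda^2=Cm^2/b$.

Let $T=P_\theta(I-P_S)$. As $P_\theta$ has rank $b$, we have $\int\|T(h-\mu)\|^2\nu(dh)\le\lambda^2\rho^2/128$. Therefore $A=\{h:\|T(h-\mu)\|\le\lambda\rho/8\}$ satisfies $\nu(A)\ge1/2$. Also
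\[
\lambda B_\omega+(1-\lambda)A\subset A_\omega:=\{h:\|Th-(1-\lambda)T\mu-\lambda Tf_{\theta,\omega}\|\le\lambda\rho/4\}.
\]
By log-concavity and inner regularity, $\nu(B_\omega)>e^{-6m}$ implies
\[
\nu(A_\omega)\ge\tfrac12e^{-6m\lambda}=\tfrac12e^{-b/256}.
\]
On the other hand, Lemma \ref{signs} gives $P_\omega(h\in A_\omega)\le2e^{-b/128}$ for every $h$, and so $\E_\omega\nu(A_\omega)\le2e^{-b/128}$. Now apply Markov's inequality.
\end{proof}

\subsection{The lower bounds}

Given $n$, $N\le N_n^*$ and $s$, write
\[
\eps=\eps_s(n,N),\qquad K_0=\eps^{-1/\alpha},\qquad J=N^{1/\{r(d-r)\}}.
\]
Then $K_0$ is a weighted geometric mean of $J$ and $n^{1/(2\alpha+r)}$, and
\begin{equation}
\label{scales}
n\eps^2=K_0^r(K_0/J)^{s(d-r)},\qquad
\max\{J,n^{1/(2\alpha+d)}\}\le K_0\le n^{1/(2\alpha+r)}.
\end{equation}
For a large $L$, take
\begin{equation}
\label{choice}
K=LK_0,\qquad \rho=c_0K^{-\alpha},\qquad m=b(K_0/J)^{s(d-r)},\qquad t=m/\rho^2 .
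\end{equation}
With these choices $f_{\theta,\omega}\in\cF$, $m\asymp L^rn\eps^2$, $t\asymp L^{2\alpha+r}n$, and $m\ge b\ge cn^{r/(2\alpha+d)}$.

The subspaces of Lemma \ref{gauss} for $s=1$, and of Lemma \ref{logc} for $s=1/2$, have dimension at most $Cb(K_0/J)^{d-r}\le CK^d(LJ)^{-(d-r)}$. For any subspaces $S_1,\dots,S_N$ of that dimension, Lemma \ref{geometry} gives
\begin{equation}
\label{union}
P(\text{some $S_j$ serves }\theta)\le CN(LJ)^{-r(d-r)}\le C/L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Attach $S_j$ to $\Pi_j$ by Lemma \ref{gauss} or Lemma \ref{logc}. For large $L$, (\ref{union}) provides a $\theta$ served by none of them. For large $n$ we have $4Ne^{-b/256}<1$. Lemmas \ref{signs}--\ref{logc} then provide one $\omega$ such that $f_0=f_{\theta,\omega}$ satisfies
\[
\Pi_j(B(f_0,\rho/16))\le e^{-m/256}\,\Psi_{\Pi_j,f_0}(t),\qquad j=1,\dots,N .
\]
The same inequality holds for $\Pi$. Since $\Psi\le1$, and $m/256\ge n\eps^2$ for large $L$, this gives the prior mass bound. Lemma \ref{ratio} gives
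\[
\E_{f_0}\Pi(B(f_0,\rho/16)\mid D_n)\le C/n+CL^{-(2\alpha+r)}+Cne^{-b/256}.
\]
Choose $L$, and then $n_0$, to make the right side at most $\gamma$. The radius is $\rho/16=c_0L^{-\alpha}\eps/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
At stage $k\ge1$ use (\ref{choice}) with $s=1$, a sample size $n_k$, the constant $L_k=2^kL$, and the smaller amplitude $\rho_k=2^{-k}c_0K_k^{-\alpha}$. Take $n_k$ increasing so fast that
\[
\delta_{n_k}\le2^{-k}c_0L_k^{-\alpha}/16,\qquad 2N_{n_k}e^{-b_k/128}\le2^{-k-1}.
\]
Let $S_{k,j}$ be the subspaces that Lemma \ref{gauss} attaches to the components of $\Pi^{(n_k)}$. The bounds (\ref{union}) sum to $C/L$, so for large $L$ there is a $\theta$ served by no $S_{k,j}$.

Let $f_0$ be the sum over $k$ of the stage $k$ functions $f_{\theta,\omega_k}$, with independent signs $\omega_k$. The factors $2^{-k}$ ensure $f_0\in\cF$. Apply Lemma \ref{signs} at stage $k$, conditionally on the other signs and with $g$ the sum of the other terms. With probability at least $1/2$, we have $\dist(f_0,S_{k,j})>\rho_k/4$ for all $k$ and $j$. Fix such an $f_0$. Since $t_k=m_k/\rho_k^2\ge cL_k^{2\alpha+r}n_k$, Lemmas \ref{gauss} and \ref{ratio} give
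\[
\E_{f_0}\Pi^{(n_k)}(B(f_0,\rho_k/16)\mid D_{n_k})\to0 .
\]
By the choice of $n_k$, the radius is at least $\delta_{n_k}\eps_1(n_k,N_{n_k})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
Use (\ref{choice}) with $s=1$. Draw $f_0=f_{\theta,\omega}$ independently of the design and the errors, and condition on the design. Write $\hat f_j=\mu_j+A_jY$, $D=\lceil m\rceil$ and $\tau=\{16(C_0+1)\sqrt n\}^{-1}$.

Suppose $A_j$ has at least $D$ singular values of size $\tau$ or more. Project onto $D$ of the corresponding left singular vectors and apply Anderson's inequality. This gives
\[
P(\|\hat f_j-f_0\|\le\rho/8)\le P(\chi_D^2\le Cn\rho^2)\le e^{-cD}
\]
for large $L$, because $n\rho^2=mn/t\le CmL^{-(2\alpha+r)}$.

For each remaining $j$, let $S_j$ be spanned by $\mu_j$ and the left singular vectors with singular value at least $\tau$, so that $\dim S_j\le D$. By (\ref{union}) and Lemma \ref{signs}, all these spaces are farther than $\rho/4$ from $f_0$, except with probability $C/L+2Ne^{-b/128}$. Condition on such an $f_0$, and let $u$ be the unit vector along $(I-P_{S_j})f_0$. Then $\langle u,f_0\rangle>\rho/4$ and $|A_j^*u|\le\tau$. Hence, with $\xi$ standard normal,
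\[
|\langle u,\hat f_j\rangle|\le\tau(C_0\sqrt n\rho+\sigma_0|\xi|)\le\rho/16
\]
except with probability $2e^{-cn\rho^2}$. In that case $\|\hat f_j-f_0\|>\rho/8$.

For fixed $L$, the numbers $D$, $b$ and $n\rho^2$ grow at least as a positive power of $n$. A union bound gives $P(\min_j\|\hat f_j-f_0\|\le\rho/8)\le C/L+o(1)$, uniformly in the design. Integrate over the design and choose a value of $(\theta,\omega)$ for which the probability is at most its average.
\end{proof}

\subsection{Mixtures that attain the bounds}

We prove Theorem \ref{upper}, using the notation of (\ref{scales}) with $K=K_0$. The orthogonal projections of rank $r$ on $\R^d$ form a compact manifold of dimension $r(d-r)$. We can therefore choose $N$ of them, $R_1,\dots,R_N$, so that every $\theta$ has an index $j$ with
\begin{equation}
\label{net}
\|\theta(I-R_j)\|_{\rm op}\le\|\theta'\theta-R_j\|_{\rm op}\le C/J .
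\end{equation}
Both constructions have one component for each $R_j$, with weight $1/N$.

Suppose $\bar\eps\to0$, $n\bar\eps^2\ge n^c$, and there is a set $\cB$ such that, for all $f_0\in\cF$,
\begin{equation}
\label{ggv}
\Pi(\|f-f_0\|_\infty\le\bar\eps)\ge e^{-n\bar\eps^2},\qquad
\Pi(\cB^c)\le e^{-n},\qquad
\log\mathcal N(\bar\eps,\cB,\|\cdot\|_\infty)\le n\bar\eps^2,
\end{equation}
where $\mathcal N$ is the covering number. In our models the Hellinger distance between the laws of $(X,Y)$ is at most $C(\|f-g\|_\infty+|\sigma-\sigma'|)$. Near the truth, the first two moments of the log likelihood ratio are bounded by a multiple of the square of this expression. Theorem 2.1 of \citet{ggv00} then gives Hellinger convergence at the rate $\bar\eps$. It is uniform over $\cF$, because the bounds in the proof of that theorem depend only on $n\bar\eps^2$. Since $|f_0|\le1$, the squared Hellinger distance is at least $c\int\min\{(f-f_0)^2,1\}\,dG$. The posterior thus concentrates, uniformly over $\cF$, on functions with
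\begin{equation}
\label{trunc}
\|f-f_0\|\le C\bar\eps\,(1+\|f\|_\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}, Gaussian case]
For each $j$, tile $\R^d$ by congruent boxes having $r$ sides of length $1/K$ along the range of $R_j$ and $d-r$ sides of length $J/K$ orthogonal to it. A \emph{cell} is the intersection of a box with $\U_d$, provided it has positive volume. The number of cells is at most
\[
CK^r(1+K/J)^{d-r}\le Cn\eps^2 .
\]
Under $\Pi_j$, the function $f$ is a polynomial of degree less than $\alpha$ on each cell. It is written in affine coordinates that map the box onto $[0,1]^d$, and all coefficients are independent standard normal variables.

Let $f_0(x)=v(\theta x)$ and take $j$ from (\ref{net}). In the coordinates of a box, $\theta x$ is an affine function whose linear part has norm at most $C/K$. A Taylor polynomial of $v$ therefore approximates $f_0$ on the cell within $CK^{-\alpha}=C\eps$, and its coefficients are bounded. It follows that
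\[
\Pi(\|f-f_0\|_\infty\le C\eps)\ge N^{-1}(c\eps)^{Cn\eps^2}.
\]
Let $\cB$ consist of the piecewise polynomials, for all $j$, whose coefficients lie in $[-n,n]$. Then (\ref{ggv}) holds with $\bar\eps=C\eps\sqrt{\log n}$. By (\ref{trunc}), it remains to show that $\|f\|_\infty\le C\log n$ with posterior probability tending to one.

Given $j$ and $\sigma$, the cells are independent under the posterior. Consider a cell $Q$ containing $n_Q$ design points, and a polynomial $p$ with coefficient vector $a$. Let $\ell_Q(p)\ge0$ be the negative log likelihood of the observations in $Q$, omitting the normal normalizing constant in regression. With probability tending to one, $\max_i|Y_i|\le C\sqrt{\log n}$. On this event $\ell_Q(p)\le Cn_Q\log n$ whenever $\sup_Q|p|\le1$, and these $p$ have prior probability at least $c$. The posterior expectation of $\exp\{\ell_Q(p)+|a|^2/4\}$ is therefore at most $\exp\{C(1+n_Q)\log n\}$. By Markov's inequality and a union bound, with posterior probability at least $1-1/n$ every cell satisfies
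\begin{equation}
\label{cell}
\ell_Q(p)+|a|^2/4\le C(1+n_Q)\log n .
\end{equation}
For any constant $C_1$, this gives $\sup_Q|p|\le C\log n$ on the cells with $n_Q\le C_1\log n$.

For the other cells we use the Remez inequality of \citet{bg73}. For any $\kappa>0$, a polynomial of bounded degree on a convex body $Q$ satisfies $|p|\ge c_\kappa\sup_Q|p|$ outside a fraction $\kappa$ of the volume, with $c_\kappa>0$ independent of $Q$. Let $\tilde Y$ be the sign of $Y$ in regression and $2Y-1$ in classification. Given $X$, each value of $\tilde Y$ has probability at least $c$. As the design density is bounded above and below, the event
\[
E_p=\{\tilde Yp(X)\le-c\sup\nolimits_Q|p|\}
\]
has probability at least $c$ given $X\in Q$. These events form a Vapnik--Chervonenkis class of bounded dimension. So, given $n_Q$, the probability that some $E_p$ contains fewer than $cn_Q/2$ of the observations in $Q$ is at most $Cn_Q^Ce^{-cn_Q}$.

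There are only polynomially many cells over all $j$. If $C_1$ is large, then with probability tending to one this does not happen in any cell with $n_Q>C_1\log n$. Each observation in $E_p$ contributes at least $c\sup_Q|p|-C$ to $\ell_Q(p)$, and all contributions are nonnegative. Hence (\ref{cell}) again gives $\sup_Q|p|\le C\log n$. All these estimates are uniform over $\cF$, and (\ref{trunc}) yields the rate $\eps(\log n)^{3/2}$.
\end{proof}

The second construction uses the fact that a function of few linear combinations has Fourier coefficients of small $\ell_1$ norm, an idea familiar from \citet{barron93}. We write $\lessapprox$ for an inequality up to a constant times a fixed power of $\log n$.

\begin{proof}[Proof of Theorem \ref{upper}, log-concave case]
Let $f_0(x)=v(\theta x)$ and take $j$ from (\ref{net}). Multiply $v$ by a fixed smooth cutoff that equals one on $\U_r$ and is supported in $(-\pi,\pi)^r$, and extend it periodically. The Littlewood--Paley decomposition gives $v=\sum_{l\ge0}v_l$, where $v_l$ is a real trigonometric polynomial with frequencies $|k|\le2^l$ and $\|v_l\|_\infty\le C2^{-l\alpha}$. Keep the levels with $2^l\le2K$, at a uniform error of $C\eps$. By Parseval's identity and the Cauchy--Schwarz inequality, the Fourier coefficients of $v_l$ have $\ell_1$ norm at most $C2^{l(r/2-\alpha)}$.

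For a frequency $k$ of $v_l$, let $\kappa\in\Z^d$ be nearest to $\theta'k$. By (\ref{net}), $\kappa$ lies in
\[
\Xi_{j,l}=\{\kappa\in\Z^d:|\kappa|\le C2^l,\ |(I-R_j)\kappa|\le C(1+2^l/J)\}.
\]
Comparing volumes shows $|\Xi_{j,l}|\le CD_l$, where $D_l=2^{lr}(1+2^l/J)^{d-r}$. Write $e^{ik\cdot\theta x}=e^{i\kappa\cdot x}e^{i(\theta'k-\kappa)\cdot x}$, and replace the last factor by its Taylor polynomial of degree $\lceil\log n\rceil$. The coefficients of this polynomial have $\ell_1$ norm at most $e^d$, and its error on $\U_d$ is smaller than any negative power of $n$.

Let the level $l$ dictionary consist of the products of a monomial of degree at most $\lceil\log n\rceil$ with $\cos(\kappa\cdot x)$ or $\sin(\kappa\cdot x)$, $\kappa\in\Xi_{j,l}$. It has $\lessapprox D_l$ elements, each bounded by one. Let $\cK_j$ be the set of functions $g$ with $\|g\|_\infty\le2$ that have an expansion over the retained levels whose level $l$ coefficients have $\ell_1$ norm at most $C2^{l(r/2-\alpha)}$. This set is compact and convex. We have shown that, for large $n$, every $f_0\in\cF$ is within uniform distance $C\eps$ of some $\cK_j$.

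Let $\tilde\Pi_j$ be the law of the expansion with independent coefficients, uniform on $[-n,n]$ when $2^l\le J$ and Laplace with scale $\eps/\sqrt{D_l}$ when $2^l>J$. Fix $g\in\cK_j$ and an expansion of it as above.

At each $x$, the Laplace part is a sum of independent Laplace variables whose squared scales add up to $\lessapprox\eps^2$. Its expected Lipschitz constant is at most a power of $n$. Bernstein's inequality on a grid of polynomial size shows that its supremum norm is $\lessapprox\eps$ with probability at least $1/2$. Translating the Laplace coefficients by those of $g$ changes their log density by at most
\[
\sum_{J<2^l\le2K}\frac{C2^{l(r/2-\alpha)}\sqrt{D_l}}{\eps}
\le\frac{CK^\alpha}{J^{(d-r)/2}}\sum_{2^l\le2K}2^{l\{(d+r)/2-\alpha\}}
\lessapprox\frac{K^{(d+r)/2}}{J^{(d-r)/2}}=n\eps^2 .
\]
This is where $\alpha\le(d+r)/2$ is used. There are $\lessapprox J^r\le n\eps^2$ uniform coefficients. The matching coefficients of $g$ are at most $CJ^{r/2}\le C\sqrt n$ in size, so each is hit within $n^{-2}$ with probability $n^{-3}$. Altogether, for some $\eps\le\bar\eps\lessapprox\eps$,
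\begin{equation}
\label{mass}
\tilde\Pi_j(\|f-g\|_\infty\le\bar\eps)\ge e^{-n\bar\eps^2}\qquad\text{for all }g\in\cK_j .
\end{equation}

Let $\cB_j$ be the closed uniform $\bar\eps$-neighborhood of $\cK_j$, and let $\Pi_j=\tilde\Pi_j(\cdot\mid\cB_j)$. This prior is log-concave, still satisfies (\ref{mass}), and is supported on $\|f\|_\infty\le3$. By (\ref{mass}), $\cK_j$ contains at most $e^{n\bar\eps^2}$ points at mutual uniform distance greater than $2\bar\eps$. So $\cB_j$ is covered by that many balls of radius $3\bar\eps$. Since $\log N\le C\log n$, conditions (\ref{ggv}) hold for $\cB=\bigcup_j\cB_j$ with a multiple of $\bar\eps$. Now (\ref{trunc}) completes the proof.
\end{proof}

The same estimates determine the nonlinear Kolmogorov widths of $\cF$ in the sense of \citet{temlyakov98}, with no logarithmic gap.

\begin{corollary}
For integers $m\ge1$ and $1\le N\le m^{d-r}$,
\[
\inf_{S_1,\dots,S_N}\ \sup_{f\in\cF}\ \min_{j\le N}\dist(f,S_j)\asymp(mN^{1/r})^{-\alpha/d},
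\]
where the infimum is over subspaces of $H$ of dimension at most $m$.
\end{corollary}

\begin{proof}
Put $K_1=(mN^{1/r})^{1/d}$, so that $K_1\ge J$. For the lower bound take $K=LK_1$ and $\rho=c_0K^{-\alpha}$. By Lemmas \ref{geometry} and \ref{signs}, $f_{\theta,\omega}$ is within $\rho/4$ of some $S_j$ with probability at most $CL^{-dr}+2K^{r(d-r)}e^{-cK^r}$. This is less than one for a large constant $L$. For the upper bound use the piecewise polynomial spaces above with $K=c_1K_1$. Their error is $CK^{-\alpha}$, and their dimension is at most $CK^r(1+K/J)^{d-r}\le Cc_1^rm\le m$ for small $c_1$. If $c_1K_1<1$, the zero space suffices.
\end{proof}

\section{Discussion}
\label{disc}

Selection and projection give the same rate in \citet{tokdar11}, but they need very different amounts of mixing. If $f_0$ depends on $r$ coordinates, take the $R_j$ in our Gaussian construction to be the coordinate projections of rank $r$, and set $J=K=n^{1/(2\alpha+r)}$. Then $\theta(I-R_j)=0$ for some $j$, and the same proof gives the $r$-dimensional rate, up to a logarithmic factor, with $\binom dr$ components for all $n$. For an unknown projection the number must grow like $N_n^*$, which is the number of $r$-dimensional subspaces at angular resolution $n^{-1/(2\alpha+r)}$.

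Discretizing the projection is a familiar device \citep{gl07,bb14}, but for $\alpha>1$ it does not by itself reach the optimal count. Suppose component $j$ is supported on functions of $R_jx$, with $R_j$ of rank $r$. By a volume argument, some $\theta$ has $\|\theta'\theta-R_j\|_{\rm op}\ge c/J$ for all $j$. Consider $f_0(x)=c|\theta x|^2$. Its conditional expectation given $R_jx$ is a quadratic polynomial in $R_jx$. Equivalence of norms on quadratic polynomials then shows that every function of $R_jx$ is at distance at least $c\|\theta'\theta(I-R_j)\|_{\rm op}\ge c/J$ from $f_0$. Such a mixture needs $(N_n^*)^\alpha$ components, up to logarithmic factors. Our components avoid this loss by varying slowly in the directions orthogonal to their subspace, as do the rotated anisotropic processes proposed in the discussion of \citet{tokdar11}.

Some continuous hyperparameters can be allowed without weakening the lower bound. The subspace in Lemma \ref{gauss} depends only on the mean and the ordered eigenbasis of the covariance. The Gaussian case of Theorem \ref{lower}, and Theorem \ref{fixed}, therefore remain true when each component is itself an arbitrary mixture of GPs sharing these two features. This covers a random amplitude for a centered GP, and a random truncation point or decay exponent in an orthonormal Gaussian series with decreasing variances.

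Several questions remain. Our statistical upper and lower bounds differ by logarithmic factors, and the priors in Theorem \ref{upper} use $r$ and $\alpha$. For log-concave mixtures we have not proved a version of Theorem \ref{fixed}, nor that $\eps_{1/2}(n,N)$ is attainable below the threshold $N_n^*$ when $\alpha>(d+r)/2$. Finally, we make no claim about the posterior in density estimation or density regression. The prior mass bound in Theorem \ref{lower} does not involve the likelihood, however. It shows that the prior concentration condition on $f$ used by \citet{tokdar11} cannot hold uniformly over $\cF$ at a rate of smaller order than $\eps_s(n,N)$, whatever the sampling model.

\end{document}
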